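# Estimation of Mixed Memberships with Successive Projections from Nearly Pure Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SPOC algorithm estimates the Mixed Membership Stochastic Block Model under the assumption that every community has a pure node. We ask how pure these nodes must be. Suppose that each of the $K$ communities has a node with weight at least $1-\delta$ in it. The memberships are then identifiable up to $5\delta$ for every $K$. We prove that the worst-case bias $\mathcal E$ of SPOC satisfies
$$\log(1+\mathcal E)\asymp\delta+\min\{K\delta^3,\sqrt{K\delta^3}\}.$$
Thus the critical impurity is of order $K^{-1/3}$, while the known robustness bounds stop at $K^{-1/2}$. Below this level the guarantee extends to noisy eigenvectors. Above it SPOC can miss a whole community, even on an arbitrarily large, well-conditioned network.

## 1 Introduction

Many methods for overlapping community detection embed the nodes of a graph into a simplex and then search for its vertices. The SPOC algorithm of Panov, Slavnov and Ushakov [17] does this with the successive projection algorithm (SPA) [3], preconditioned by the smallest ellipsoid containing the embedded nodes. Later methods use SPA without the preconditioner [14, 16]. These three papers assume that every community has a *pure* node, which belongs to no other community.

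This assumption fails almost surely in the original model with Dirichlet memberships [1]. Moment and minimum-volume methods replace it by other conditions [2, 9]. For SPA, the available approach is to treat a node of purity $1-\delta$ as a noisy pure node, as in [13], and apply a robustness theorem.

Plain SPA tolerates row errors of order $K^{-1/2}$ on well-conditioned data [6]. The preconditioned version tolerates row errors of order $K^{-3/2}$ [7], and errors of order $K^{-1/2}$ in spectral norm [15]. The latter result is quoted in row-wise form in [17, Theorem 3]. More recent work concerns the dependence on conditioning [4, 10].

For general noise the order $K^{-1/2}$ cannot be improved: subtracting the barycenter moves each vertex by $K^{-1/2}$ and makes the vertices linearly dependent. Impurity, however, only moves points into the simplex. To our knowledge, its effect has not been determined. We obtain the following results.

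1. If $K\delta^3$ is small, the worst-case bias of SPOC is of exact order $\delta+K\delta^3$.
2. If $K\delta^3$ is large, it is $\exp(\Theta(\sqrt{K\delta^3}))$. The classical estimate for pivoted QR gives $2^{O(K)}$ here [8].
3. The upper bound in the first regime is stable under row-wise noise up to order $K^{-1/2}$.
4. The threshold $K^{-1/3}$ is also sharp without preconditioning, for well-conditioned memberships.

Section 2 introduces the model and Section 3 recalls the algorithm. Sections 4 and 5 state the guarantees and the matching examples, and Section 6 concludes. The proofs occupy Sections 7–9.

## 2 Mixed membership stochastic block model (MMSB)

### 2.1 The model

We observe a symmetric adjacency matrix $A$ with independent Bernoulli entries above the diagonal. Their means are given by
$$P=\Theta B\Theta^{\mathsf T}.$$
The matrix $B\in[0,1]^{K\times K}$ is symmetric, $K\ge2$, and the rows $\theta_1,\dots,\theta_n$ of $\Theta$ are probability vectors. The *impurity* of $\Theta$ is
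$$\delta(\Theta)=\max_k\min_i\,(1-\theta_{ik}).$$

Vectors are rows, and $e_k$ is the $k$-th unit vector. For matrices, $\|\cdot\|$ is the spectral norm and $\kappa(\cdot)$ is the condition number.

### 2.2 Identifiability

Throughout the paper $0\le\delta\le1/10$.

**Condition 1 (Nearly pure nodes).** The matrix $B$ has full rank and $\delta(\Theta)\le\delta$.

For $\delta=0$ this is the identifiability condition of [17]. Identifiability deteriorates with $\delta$ at a rate that does not depend on $K$.

**Theorem 1.** *If $(\Theta,B)$ and $(\Theta',B')$ satisfy Condition 1 and give the same $P$, then $\max_i\|\theta_i'-\theta_i\Pi\|_1\le5\delta$ for some permutation matrix $\Pi$.*

Any error much larger than $\delta$ on the input $P$ is therefore due to the algorithm.

## 3 Algorithm

### 3.1 Successive projections

Given points in a Euclidean space, SPA repeatedly selects a point farthest from the linear span of those already selected. Ties are broken arbitrarily. We call the selected points *pivots*.

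**Algorithm 1 (SPOC [17]).**

1. Compute the rank-$K$ eigendecomposition $A\simeq\hat U\hat L\hat U^{\mathsf T}$.
2. Find the origin-centered ellipsoid of minimum volume containing the rows of $\hat U$.
3. Run $K$ steps of SPA in the norm whose unit ball is this ellipsoid. Let $J$ be the selected indices and $\hat F=\hat U_J$.
4. Return $\hat\Theta=\hat U\hat F^{-1}$ and $\hat B=\hat F\hat L\hat F^{\mathsf T}$.

*Plain SPOC* skips step 2 and uses the standard norm.

### 3.2 Barycentric coordinates

Let $P=ULU^{\mathsf T}$ be the rank-$K$ eigendecomposition, and write $U=\Theta F$. For any orthogonal matrix $O$ put
$$X=\hat UO^{\mathsf T}F^{-1},\qquad x_i=\theta_i+z_i,\qquad \varepsilon=\max_i\|z_i\|_2,$$
where $x_i$ are the rows of $X$. Since $\|F^{-1}\|=\|\Theta\|$,
$$\varepsilon\le\|\Theta\|\max_i\|(\hat U-UO)_i\|_2 .$$
For fixed $K$, bounded condition numbers and a suitable $O$, Lemma 1 and the proof of Theorem 2 in [17] give
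$$\varepsilon=O_{\mathbb P}\big(\sqrt{\log n/(\rho^2n)}\big),\qquad \rho=\max_{k,l}B_{kl},\tag{1}$$
whenever the right side tends to zero. This estimate does not use pure nodes.

Both algorithms amount to running SPA on the rows of $X$ in a norm $|x|=(xMx^{\mathsf T})^{1/2}$, and both return $\hat\Theta=XX_J^{-1}$. For SPOC, $M$ defines the minimum-volume ellipsoid of the rows of $X$. For plain SPOC, $M$ is proportional to $(\Theta^{\mathsf T}\Theta)^{-1}$. In both cases we normalize so that $\max_i|x_i|=1$.

A *noiseless run* is a run on the input $P$. It has $X=\Theta$, and its output $\hat\Theta$ does not depend on $B$.

## 4 Provable guarantees for SPOC

Define the worst-case bias
$$\mathcal E(K,\delta)=\sup\ \min_\Pi\max_i\|\hat\theta_i-\theta_i\Pi\|_1 ,$$
where the supremum is over all $n$, all $\Theta$ with $\delta(\Theta)\le\delta$, and all noiseless runs of SPOC. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. Our main result is the following.

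**Theorem 2.** *Let $\psi=\delta+\min\{K\delta^3,\sqrt{K\delta^3}\}$. For all $K\ge2$ and $0\le\delta\le1/10$,*
$$c\,\psi\le\log\big(1+\mathcal E(K,\delta)\big)\le C\,\psi .$$

So the bias is of the unavoidable order $\delta$ up to $\delta\asymp K^{-1/2}$. It then grows like $K\delta^3$ up to $\delta\asymp K^{-1/3}$, and like a stretched exponential afterwards.

The next theorem allows noise. Put $\tilde B=FO\hat LO^{\mathsf T}F^{\mathsf T}$. This is the estimate of $B$ that one would obtain from the exact vertices.

**Theorem 3.** *Suppose that Condition 1 holds, $K\delta^3\le c$ and $K\varepsilon^2\le c$. After relabeling the communities, the output of SPOC satisfies*
$$\max_i\|\hat\theta_i-\theta_i\|_2\le C(\varepsilon+\delta+K\delta^3),\qquad
\frac{\|\hat\Theta-\Theta\|_F}{\|\Theta\|_F}\le C\kappa(\Theta)(\varepsilon+\delta),$$
$$\|\hat B-\tilde B\|_F\le C\sqrt K\,\|\tilde B\|\,(\varepsilon+\delta+K\delta^3).$$
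*These bounds and the upper bound of Theorem 2 also hold for plain SPOC, with constants depending only on $\kappa(\Theta)$.*

**Remark 1.** For $\delta=0$, Theorem 3 gives the row-wise noise tolerance used in [17], up to constants.

## 5 Examples

The lower bounds come from explicit networks in which $\Theta$ is well conditioned and $B$ is any full-rank matrix.

**Theorem 4.** *Let $0<\delta\le1/10$. In each case below there is a matrix $\Theta$ with $\delta(\Theta)\le\delta$ such that the conclusion holds for every noiseless run.*

*(a) For every $K$: $\kappa(\Theta)\le3$, and SPOC selects a node whose largest membership is at most $1-c\min\{1,\delta+K\delta^3\}$.*

*(b) For $K\delta^3\ge C$: $\kappa(\Theta)\le3$, some community has weight at most $1/10$ in every node selected by SPOC, and some entry of $\hat\Theta$ is less than $-\exp(c\sqrt{K\delta^3})$.*

*(c) Statement (a) holds for plain SPOC, with $\kappa(\Theta)\le C$.*

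A selected node is always estimated as pure. Clipping $\hat\Theta$ to $[0,1]$, as proposed in [17], removes the large entries in (b), but it repairs neither the wrong pivots nor the missed community.

The exponent $1/3$ has a simple origin. Suppose that the purest nodes of many communities all give weight $\delta$ to the same few communities. Together they can shrink the squared distance between two of those few vertices to $1/(K\delta^2)$. Moving a point a fraction $t$ along that edge then costs only $t/(K\delta^2)$ in squared norm, while impurity in other directions can cost $\delta$. So the mixed point is preferred when $t\lesssim K\delta^3$.

The failures persist on random graphs of any size.

**Corollary 1.** *Fix one of the matrices in Theorem 4, and draw $n$ membership vectors independently and uniformly from its rows. Let $B=\rho B_0$, where $B_0$ is fixed and has full rank, and $\rho^2n/\log n\to\infty$. Then the corresponding conclusions about the pivots and $\hat\Theta$ hold on the input $A$ with probability tending to one.*

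## 6 Conclusions

The bias that nearly pure nodes cause in SPOC, beyond the unavoidable $\delta$, is governed by the single quantity $K\delta^3$. Purity $1-cK^{-1/3}$ is sufficient, and in the worst case this order is necessary.

We have not optimized the constants, and the examples need many communities. It remains open whether plain SPOC attains the same stretched-exponential growth when $\kappa(\Theta)$ is bounded, and how much more impurity is tolerated under Dirichlet memberships.

## 7 Consistency analysis

Assume Condition 1 and $\sqrt K\varepsilon\le1/10$. We treat both algorithms together. For plain SPOC, the constants in the upper bounds may depend on $\kappa(\Theta)$.

### 7.1 Geometry of the residuals

For a subspace $V\subset\mathbb R^K$, let $|x|_V$ be the distance from $x$ to $V$ in the norm $|\cdot|$. Put
$$r_V=\max_i|x_i|_V,\qquad R_V=\max_k|e_k|_V,\qquad T_V=\sum_k|e_k|_V^2 .$$
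Every vector $y$ satisfies
$$|y|_V\le\|y\|_1R_V,\qquad |y|_V^2\le\|y\|_2^2\,T_V.\tag{2}$$
Each $e_k$ is within $\ell_1$-distance $2\delta+\sqrt K\varepsilon$ of some $x_i$. Hence
$$r_V\ge(1-2\delta-\sqrt K\varepsilon)R_V,\qquad\text{so}\qquad R_V\le2r_V\le2.\tag{3}$$
Define $\omega=\delta+\varepsilon\|M\|^{1/2}$. Since $\|M\|\le\operatorname{tr}M\le4K$, we have $\omega\le1$.

The first lemma is a version of the strong convexity argument of [6] that needs no separation between the vertices.

**Lemma 1.** *If $|x_i|_V=r_V$, then for every $\tau>0$ the weight of $\theta_i$ outside the set $\{k:|e_k-x_i|_V\le\tau\}$ is at most $17\omega/\tau^2$.*

The analyses in [7, 15] show that the preconditioned vertices are well conditioned. This can fail when $K\delta^2$ is large. We use the following substitute.

**Lemma 2.** *There is a constant $a\ge1$ such that every subspace $V$ satisfies*
$$\operatorname{codim}V\le a\,(T_V+K\omega^2R_V^2).\tag{4}$$
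*Moreover, if $K\varepsilon^2\le c$, then $\omega\le C(\delta+\varepsilon)$.*

### 7.2 Selected nodes

Let $p_j=\theta^{(j)}+z^{(j)}$ be the $j$-th pivot. Put
$$V_j=\operatorname{span}(p_1,\dots,p_{j-1}),\qquad r_j=r_{V_j},\qquad \gamma_j=1-\max_k\theta^{(j)}_k .$$
Then $1=r_1\ge\dots\ge r_K>0$. Fix $\tau_0=1/(10\sqrt a)$.

The key step is that only $O(K\omega^2)$ iterations can go wrong. This requires no relation between $K$ and $\delta$.

**Lemma 3.** *If $\omega\le c$, then $\sum_j\gamma_j^2\le CK\omega^2$, and*
$$K-j+1\le CK\omega^2r_j^2\qquad\text{whenever } r_j\le2\tau_0 .$$

**Lemma 4.** *If $\omega+K\omega^3\le c$, then the pivots have $K$ different dominant communities, and $\max_j\gamma_j\le C(\omega+K\omega^3)\le1/20$.*

## 8 Tools

Write $\langle x,y\rangle=xMy^{\mathsf T}$, and let $|w|_*=(wM^{-1}w^{\mathsf T})^{1/2}$ be the dual norm. Residuals can be computed by duality:
$$|x|_V=\max\{x\cdot w:\ |w|_*\le1,\ w\cdot v=0\text{ for all }v\in V\}.\tag{5}$$

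**John's theorem [11].** *Let $x_1,\dots,x_n$ span $\mathbb R^K$ and lie in the ellipsoid $\{|x|\le1\}$. This ellipsoid has minimum volume among the origin-centered ellipsoids containing them if and only if $M^{-1}=\sum_i\mu_ix_i^{\mathsf T}x_i$ for some $\mu_i\ge0$ that vanish unless $|x_i|=1$. The minimizer is unique.*

Such weights satisfy
$$\sum_i\mu_i=K,\qquad\sum_i\mu_i\langle x_i,y\rangle^2=|y|^2,\qquad\sum_i\mu_i|x_i|_V^2=\operatorname{codim}V.\tag{6}$$
The last identity is the one used in the Dvoretzky–Rogers lemma.

We also need to control the coefficients when the residuals decay slowly.

**Lemma 5.** *Suppose that $r_{K-m+1}^2\ge(m/D)\,r_{K-d+1}^2$ for $m=1,\dots,d$. If $x_i=\sum_j\alpha_jp_j$, then $\sum_{j>K-d}|\alpha_j|\le e^{6\sqrt D}$.*

*Proof.* Taking $m=d$ gives $d\le D$. Pass to the quotient by $V_{K-d+1}$, renumber the remaining steps $1,\dots,d$, and rescale so that $r_1=1$. Put $m_j=d-j+1$.

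Use Gram–Schmidt coordinates, in which $p_{jj}=r_j$ and $p_{js}=0$ for $s>j$. The selection rule gives $|x_{ij}|\le r_j$ and
$$\sum_{t\le s<j}p_{js}^2\le r_t^2-r_j^2\qquad(t\le j).$$
Let $\Lambda_j=\sum_{t\le j}m_t^{-1/2}\le2\sqrt d$ and $\beta_j=e^{\Lambda_j}/r_j$. The sequence $\beta_j$ increases, so summation by parts gives
$$\sum_{s<j}\beta_s^2p_{js}^2\le\sum_{s<j}\beta_s^2(r_s^2-r_{s+1}^2)\le\sum_{s<j}e^{2\Lambda_s}(\ell_{s+1}-\ell_s),$$
where $\ell_j=\log r_j^{-2}\le\log(D/m_j)$.

Fix $b$, and let $w$ satisfy $w\cdot p_j=\mathbf 1\{j=b\}$. Then $w_j=0$ for $j<b$, $w_b=1/r_b$, and $r_jw_j=-\sum_{s<j}w_sp_{js}$ for $j>b$. Put $y_j=w_j/\beta_j$, so that $|y_b|\le1$. For $j>b$, the Cauchy–Schwarz inequality gives
$$y_j^2\le q_j\sum_{s<j}y_s^2,\qquad q_j=\sum_{s<j}e^{-2(\Lambda_j-\Lambda_s)}(\ell_{s+1}-\ell_s).$$
Hence $\|y\|_2^2\le\prod_j(1+q_j)$.

By comparison with a geometric series, $\sum_{j>s}e^{-2(\Lambda_j-\Lambda_s)}\le\frac12\sqrt{m_{s+1}}$. Summing by parts again,
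$$\sum_jq_j\le\frac12\sum_{j=2}^d\big(\sqrt{m_j}-\sqrt{m_j-1}\big)\ell_j\le\frac12\int_0^D\frac{\log(D/t)}{\sqrt t}\,dt=2\sqrt D .$$
Therefore $|\alpha_b|=|w\cdot x_i|\le\sum_j|y_j|e^{\Lambda_j}\le\sqrt d\,e^{3\sqrt D}$. Sum over $b$ and use $d^{3/2}\le e^{3\sqrt d}$. ∎

## 9 Proofs

### 9.1 Proof of Theorem 1

The purest nodes form a $K\times K$ submatrix $\Theta_*$ of $\Theta$ within $2\delta$ of $I$ in the maximum row-sum norm. So $\Theta$ has rank $K$, as do $\Theta'$ and $P$, and $\Theta'=\Theta T$ for some $T$. The matrix $\Theta_*T$ is stochastic. Hence every row of $T$ has $\ell_1$-norm at most $(1-2\delta)^{-1}\le1+3\delta$.

For each $l$, some $\theta'_{il}$ is at least $1-\delta$. This number is an average of column $l$ of $T$, so $T_{kl}\ge1-\delta$ for some $k=k(l)$. The map $k(\cdot)$ is injective because $2(1-\delta)>1+3\delta$. The $\ell_1$-distance from row $k(l)$ to $e_l$ is at most
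$$1+3\delta-T_{kl}+|1-T_{kl}|\le5\delta .$$
Averaging these rows with the weights $\theta_i$ proves the claim. ∎

### 9.2 Proof of Lemma 1

All noise vectors satisfy $|z_i|_V\le\varepsilon\|M\|^{1/2}$. Comparing $x_i$ with the purest node of a community attaining $R_V$ gives
$$R_V-|\theta_i|_V\le2\delta R_V+2\varepsilon\|M\|^{1/2}\le4\omega .$$
Consequently,
$$\sum_k\theta_{ik}|e_k-x_i|_V^2=\sum_k\theta_{ik}|e_k|_V^2-|\theta_i|_V^2+|z_i|_V^2\le 2R_V\cdot4\omega+\omega^2\le17\omega .$$
Apply Markov's inequality. ∎

### 9.3 Proof of Lemma 2

*Plain SPOC.* By (2) and (3), the largest diagonal entry of $M$ lies in $[1/4,4]$. So $\|M\|$ and $\|M^{-1}\|$ are at most $4\kappa(\Theta)^2$. If $Q$ is the matrix of the form $|\cdot|_V^2$, then $\operatorname{codim}V=\operatorname{tr}(QM^{-1})\le\|M^{-1}\|T_V$. Both claims follow.

*SPOC.* Consider only indices $i$ with John weight $\mu_i>0$. Let $N(i)=\{k:|e_k-x_i|\le1/10\}$, and split $\theta_i=u_i+f_i$ into its parts on and off $N(i)$. Lemma 1 with $V=0$ gives $\|f_i\|_1\le C\omega$.

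For $k\in N(i)$ we have $\langle x_i,e_k\rangle\ge9/10$. By (6),
$$W_k:=\sum_{i:\,k\in N(i)}\mu_i\le(10/9)^2|e_k|^2\le5 .$$
Since $|u_i|_V^2\le\sum_{k\in N(i)}|e_k|_V^2$, equations (2) and (6) give
$$\operatorname{codim}V\le3\sum_i\mu_i\big(|u_i|_V^2+|f_i|_V^2+|z_i|_V^2\big)\le15T_V+CK\omega^2R_V^2+3K\varepsilon^2T_V .$$
This proves (4).

To bound $\omega$, put $\Phi_k=\sum_i\mu_if_{ik}^2$, and call $k$ *good* if $\Phi_k\le1/100$. Since $\sum_k\Phi_k\le CK\omega^2$, at most $CK\omega^2$ indices are not good.

We have $|e_k|_*^2=\sum_i\mu_ix_{ik}^2$. So for good $k$,
$$\tfrac12\le1/|e_k|\le|e_k|_*\le\sqrt{W_k}+\sqrt{\Phi_k}+\sqrt K\varepsilon\le\sqrt{W_k}+\tfrac15<3 .$$
In particular $W_k\ge0.09$.

Let $k\in N(i)$ be good. Then $x_{ik}\ge1-|e_k|_*/10\ge0.7$. For $l\ne k$ this gives $|e_l-x_i|\ge x_{ik}/|e_k|_*>1/10$. Thus $N(i)=\{k\}$, and $|x_i-e_k|\le C\omega$.

Now take $w$ with $|w|_*=1$. For each such pair $(i,k)$ we have $w_k^2\le2(x_i\cdot w)^2+C\omega^2$. Each $i$ occurs in at most one pair. Summing with the weights $\mu_i$ yields
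$$0.09\sum_{k\text{ good}}w_k^2\le2+CK\omega^2 .$$
Every other coordinate satisfies $|w_k|\le|e_k|\le2$. Hence
$$\|M\|=\max_{|w|_*=1}\|w\|_2^2\le C(1+K\omega^2).$$
It follows that $\omega\le\delta+C\varepsilon+C\sqrt K\varepsilon\,\omega$. The last term is absorbed when $K\varepsilon^2\le c$. ∎

### 9.4 Proof of Lemma 3

For $\tau>0$ let $N_j(\tau)=\{k:|e_k-p_j|_{V_j}\le\tau\}$. If $k\in N_j(\tau)$, then $|e_k|_{V_j}\ge r_j-\tau$, while $|e_k|_{V_{j'}}\le\tau$ for all $j'>j$. Therefore
$$\text{the sets }N_j(\tau)\text{ with }r_j>2\tau\text{ are pairwise disjoint.}\tag{7}$$

Take $\tau=\tau_0$. By Lemma 1, all sets $N_j=N_j(\tau_0)$ are nonempty when $\omega$ is small. Call step $j$ *early* if $r_j>2\tau_0$. Call it *clean* if it is early and $N_j$ consists of a single index $k_j$. Clean steps have $\gamma_j\le C\omega$. Let $S$ be the set of their indices $k_j$.

Suppose that $V$ contains all clean pivots. For a clean step, (2) gives
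$$|e_{k_j}|_V^2=|e_{k_j}-p_j|_V^2\le C\omega^2R_V^2+2\varepsilon^2T_V .$$
Sum over $S$, absorb the term $2K\varepsilon^2T_V$, and apply (4):
$$\operatorname{codim}V\le2a\sum_{k\notin S}|e_k|_V^2+CK\omega^2R_V^2.\tag{8}$$

Let $u$ be the number of early steps that are not clean, and let $N\ge2u$ be the total size of their sets $N_j$. Let $V$ be spanned by the early pivots and by all $e_k$ with $k$ in none of the early sets. Counting generators gives $\operatorname{codim}V\ge N-u\ge N/2$. The sum in (8) is at most $N\tau_0^2$. Hence $N/2\le N/50+CK\omega^2$, and $u\le CK\omega^2$.

Next let $V$ be the span of the early pivots, and let $m$ be its codimension. Then $K-|S|=m+u$, and $R_V\le4\tau_0$ by (3). Now (8) gives $m\le0.32(m+u)+CK\omega^2$.

Thus the number $K-|S|$ of steps that are not clean is at most $CK\omega^2$. Since $\gamma_j\le1$ for these steps, the first claim follows. The second follows from (8) with $V=V_j$, together with (3). ∎

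### 9.5 Proof of Lemma 4

Put $H=1+K\omega^2$. Suppose that the pivots before step $j$ have different dominant communities $k_s$, and that $\gamma_s\le1/20$. Call these communities *old* and the others *new*. For every $V\supset V_j$,
$$|e_{k_s}|_V\le2\gamma_sR_V+|z^{(s)}|_V\le R_V/5.\tag{9}$$

Fix a new $k$. Let $W$ be spanned by $V_j$ and the new vertices other than $e_k$. Then $\operatorname{codim}W\ge1$, and (9) shows that $R_W=|e_k|_W$. By (2) and (9),
$$T_W\le R_W^2\Big(1+8\sum_s\gamma_s^2\Big)+2K\varepsilon^2T_W .$$
Lemma 3 now gives $T_W\le CHR_W^2$. So (4) yields $R_W\ge4\tau$, where $\tau=c/\sqrt H$ does not depend on $j$ or $k$.

For every $l\ne k$ we obtain
$$|e_k-e_l|_{V_j}\ge|e_k-e_l|_W\ge\tfrac45R_W>2\tau .$$
For old $l$, (3) and (9) give
$$|e_l-p_j|_{V_j}\ge\big(\tfrac12-\tfrac15\big)R_{V_j}\ge0.3R_W>\tau .$$
Hence $N_j(\tau)$ contains no old index and at most one new index. By Lemma 1 it carries weight at least $1-C\omega H$. If $\omega H$ is small, it is a single new index and $\gamma_j\le C\omega H\le1/20$. This completes the induction. ∎

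### 9.6 Proof of Theorem 3

Put $\eta=\delta+\varepsilon$. We have $\omega\le C\eta$ by Lemma 2, and $\eta+K\eta^3\le C(\varepsilon+\delta+K\delta^3)$. So Lemmas 3 and 4 apply.

Relabel the communities so that $X_J=I+E$, where row $j$ of $E$ is $(\theta^{(j)}-e_j)+z^{(j)}$. These rows have $\ell_1$-norm at most $1/5$, and $\|E\|_F\le C\sqrt K\eta$.

The rows of $Y=X_J^{-1}$ therefore have $\ell_1$-norm at most $5/4$. From $Y-I=-EY$ we get
$$\|(Y-I)_j\|_2\le\tfrac52\gamma_j+\varepsilon\,(1+\|Y-I\|_F).$$
Summing squares and using $\sqrt K\varepsilon\le1/10$ gives $\|Y-I\|_F\le C\sqrt K\eta$. Consequently,
$$\|z_iY\|_2\le C\eta,\qquad\|(Y-I)_j\|_2\le C(\eta+K\eta^3).$$
The first bound follows from $\hat\theta_i-\theta_i=\theta_i(Y-I)+z_iY$. When $\varepsilon=0$, the same identities give
$$\max_i\|\hat\theta_i-\theta_i\|_1\le\tfrac52\max_j\gamma_j\le C(\delta+K\delta^3).\tag{10}$$

Next, $\|\hat\Theta-\Theta\|_F\le C\eta(\sqrt K\|\Theta\|+\sqrt n)$. The rows of $\Theta$ sum to one, so $\sqrt n\le\sqrt K\|\Theta\|\le\kappa(\Theta)\|\Theta\|_F$. This proves the second bound.

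Finally, $\hat B=X_J\tilde BX_J^{\mathsf T}$, so $\|\hat B-\tilde B\|_F\le\|\tilde B\|(2\|E\|_F+\|E\|_F^2)$. The third bound follows from $\sqrt K\eta^2\le\eta+K\eta^3$. ∎

### 9.7 Proof of Theorem 2

*Upper bound, for both algorithms.* Here $\varepsilon=0$ and $\omega=\delta$. If $K\delta^3\le c$, use (10). Otherwise it suffices to prove $\|\hat\theta_i\|_1\le C\exp(C\sqrt{K\delta^3})$.

Suppose first that $\delta$ exceeds a fixed small constant. By (3) and (4), $K-j+1\le CKr_j^2$ for all $j$. Lemma 5 with $d=K$ and $D=CK$ gives the claim.

For smaller $\delta$, put $\tau=\sqrt{68\delta}\le\tau_0$. Let $d$ be the number of steps with $r_j\le2\tau$, and write $\theta_i=\sum_j\alpha_jp_j$. By Lemma 3, the hypothesis of Lemma 5 holds with $D=CK\delta^2\tau^2\le C'K\delta^3$. Hence
$$\sum_{j>K-d}|\alpha_j|\le e^{6\sqrt D}.$$

By Lemma 1 and (7), the first $K-d$ pivots are probability vectors that put weight at least $3/4$ on pairwise disjoint sets. Therefore
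$$\frac12\sum_{j\le K-d}|\alpha_j|\le\Big\|\sum_{j\le K-d}\alpha_jp_j\Big\|_1\le1+e^{6\sqrt D}.$$
Thus $\|\hat\theta_i\|_1\le5e^{6\sqrt D}$.

*Lower bound.* The estimated membership of a pivot is a unit vector. So Theorem 4(a) gives $\mathcal E\ge c\min\{1,\delta+K\delta^3\}$, which suffices when $K\delta^3\le C$. Otherwise use Theorem 4(b). ∎

### 9.8 Proof of Theorem 4

We first show that additional communities can force the preconditioner to induce a prescribed geometry on a block of $h$ communities.

**Lemma 6.** *Let nonzero vectors $g_1,\dots,g_q$ span $\mathbb R^h$. Let $|\cdot|_0$ be the norm whose squared dual norm is $\sum_s(g_s\cdot w)^2$, and suppose that $|e_l|_0\le2$ for all $l$. For a probability vector $\pi$, put*
$$\mathcal Y=\{\pi,\ (1-\delta)e_1,\dots,(1-\delta)e_h\}.$$
*If $K\ge C\sum_s(1+\|g_s\|_1^2/\delta^2)$, there is $\Theta$ with $\delta(\Theta)\le\delta$ and $\kappa(\Theta)\le3$ that has, for each $y\in\mathcal Y$, a row $\theta(y)$ with first $h$ coordinates $y$. In every noiseless run of SPOC:*

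*(i) each of the first $K-h$ pivots has total weight at most $\delta$ in communities $1,\dots,h$;*

*(ii) the last $h$ pivots are $\theta(y^1),\dots,\theta(y^h)$, where $y^1,\dots,y^h$ is a run of SPA on $\mathcal Y$ in the norm $|\cdot|_0$;*

*(iii) the coefficients of $\theta(y)$ on these $h$ pivots are the coordinates of $y$ in the basis $y^1,\dots,y^h$.*

*Proof.* Multiply all $g_s$ by $4$, so that $|e_l|_0\le1/2$.

*The nodes.* For each $s$, create $n_s=\lceil4\|g_s\|_1^2/\delta^2\rceil$ *auxiliary* communities $k$, each with the vector
$$v_k=g_s\big/\sqrt{n_s+|g_s|_0^2}.$$
Then $\|v_k\|_1\le\delta/2$ and $|v_k|_0\le\delta/4$. With $\nu_k=(1-|v_k|_0^2)^{-1}$ we have
$$\sum_k\nu_k(v_k\cdot w)^2=\sum_s(g_s\cdot w)^2.\tag{11}$$

Call the remaining communities outside the block *free*. For large $C$ there are at least $\max\{3K/4,16\}$ of them. Let $o$ be the midpoint of two free vertices, and define
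$$\iota(y)=\sum_{l\le h}y_l(e_l-o),\qquad b_k=(1-\|\iota(v_k)\|_1)\,e_k+\operatorname{abs}\iota(v_k),$$
where $\operatorname{abs}$ is taken entrywise. The nodes are:

- a pure node for each free community;
- the pair $b_k\pm\iota(v_k)$ for each auxiliary community;
- the block nodes $\theta(y)=o+\iota(y)$ for $y\in\mathcal Y$.

All of them are probability vectors. The impurity is at most $\delta$, because $\|\iota(v_k)\|_1\le\delta$.

*The ellipsoid.* The free vertices, the $b_k$ and the $\iota(e_l)$ form a basis. Define an inner product by making the free vertices, the $b_k$ and the subspace $\iota(\mathbb R^h)$ mutually orthogonal, with
$$|e_k|=1\ \text{ for free }k,\qquad|b_k|^2=1/\nu_k,\qquad|\iota(y)|=|y|_0 .$$
Free and auxiliary nodes have norm $1$. Block nodes have squared norm at most $1/2+1/4$.

Give weight $1$ to each free node and weight $\nu_k/2$ to each member of pair $k$. By (11), these weights satisfy John's condition. So this is the norm used by SPOC.

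*The first $K-h$ steps.* Suppose that the pivots so far are free nodes and members of different pairs. An unused free node, or a member of an unused pair, has squared residual at least $1-\delta^2/16>3/4$. The partner of a pivot has residual at most $2|v_k|_0\le\delta/2$. Hence SPA first takes all free nodes and one member of every pair. This proves (i).

*The last $h$ steps.* Identify the quotient by these pivots with $\mathbb R^h$ through $\iota$. Then $\theta(y)$ becomes $y$, and the unused partners become $\pm2v_k$.

A functional that vanishes on the pivots and restricts to $w$ on $\mathbb R^h$ takes the value $\pm v_k\cdot w$ at $b_k$. By (11), its squared dual norm is $2\sum_s(g_s\cdot w)^2$. So the quotient norm is $|\cdot|_0/\sqrt2$.

Since $\|2v_k\|_1\le\delta<1-\delta$, a partner loses to some $(1-\delta)e_l$ at every later step. This proves (ii) and (iii).

*Conditioning.* Let $\bar e$ be the barycenter of all $K$ vertices, and let $V=V_j$ in any of the runs above. The barycenter of the free vertices has norm at most $1/4$. Either it lies in $V$, or a free node is unused and $R_V\ge1$. The other vertices have total weight at most $1/4$ in $\bar e$. Hence $|\bar e|_V\le R_V/2$.

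The points $(e_k+\bar e)/2$ therefore have residual at most $\frac34R_V$, which is less than $r_V$ by (3). Adding them as nodes changes neither the ellipsoid nor the possible runs. These $K$ points form a matrix with condition number $2$. Adding sufficiently many copies of all of them gives $\kappa(\Theta)\le3$. ∎

**Proof of (a).** If $K\delta^2\le C$, take the identity matrix and replace its first row by $(1-\delta,\delta,0,\dots,0)$. Every row is selected, and $\delta\ge c(\delta+K\delta^3)$.

Otherwise apply Lemma 6 with $h=2$, $\lambda=C/(K\delta^2)\le1$ and
$$g_1=\tfrac12(1,1),\qquad g_2=\tfrac1{2\sqrt\lambda}(1,-1).$$
Then $|y|_0^2=(y_1+y_2)^2+\lambda(y_1-y_2)^2$. Take $\pi=(1-t,t)$ with $t=\min\{1/2,\delta/(4\lambda)\}$. We have
$$|\pi|_0^2=1+\lambda(1-2t)^2>1+\lambda-\delta\ge(1-\delta)^2(1+\lambda).$$
So $\pi$ is selected, and $t\ge c\min\{1,\delta+K\delta^3\}$. ∎

**Proof of (b).** The example is in the spirit of Kahan's matrix [12], where slowly decreasing residuals force a bad order of pivots. See [5] for failures of pivoted QR on matrices with orthonormal rows.

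Let $d\ge4$, $h=2d$, $\phi=d^{-1/2}$ and $\sigma_l^2=e^{3\phi^2l}\in[1,e^6]$. Let $\pi_l$ be proportional to $\sigma_le^{-\phi l/2}$. For the vectors $g_s$, take $\pi$ and $\sigma_l(e_l-\pi)/\sqrt\delta$, $l\le h$. The squared dual norm is
$$(\pi\cdot w)^2+\delta^{-1}\sum_l\sigma_l^2(w_l-\pi\cdot w)^2 .$$
Hence $|\pi|_0=1$ and $|e_l|_0\le\sqrt{1+\delta}$. Lemma 6 applies when $K\ge Cd/\delta^3$, so we may take $d=\lfloor cK\delta^3\rfloor$.

Since $(1-\delta)\sqrt{1+\delta}<1$, SPA on $\mathcal Y$ selects $\pi$ first. Suppose that it has next selected $(1-\delta)e_1,\dots,(1-\delta)e_{j-1}$, where $j\le d$. By (5), the squared residual of $e_l$ for $l\ge j$ is
$$\delta\sigma_l^{-2}(1-\xi_l),\qquad\xi_l=\frac{e^{-\phi l}}{\sum_{t=j}^{2d}e^{-\phi t}}\le\frac{\phi}{1-e^{-\phi d}}\le1.2\,\phi .$$
As $\xi_l-\xi_{l+1}\le1.2\phi^2$ and $1-\xi_l\ge0.4$,
$$\frac{1-\xi_{l+1}}{1-\xi_l}\le1+3\phi^2<\frac{\sigma_{l+1}^2}{\sigma_l^2}.$$
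The residuals strictly decrease in $l$, so the next pivot is $(1-\delta)e_j$.

By induction, the one point of $\mathcal Y$ that is never selected is $(1-\delta)e_l$ for some $l>d$. Its expansion in the selected points is
$$(1-\delta)e_l=\frac{1-\delta}{\pi_l}\,\pi-\sum_{t\ne l}\frac{\pi_t}{\pi_l}\,(1-\delta)e_t .$$
Here $\pi_1/\pi_l\ge e^{\sqrt d/2-3}$, which gives the negative entry of $\hat\Theta$. Every pivot has weight at most $\max\{\delta,\pi_l\}$ in community $l$, and this is at most $1/10$ for large $d$. ∎

**Proof of (c).** For $K<6$, use the square matrix from (a). Otherwise take communities $1,2,3$ and two further groups $G_1,G_2$, each of $N=\lfloor(K-6)/4\rfloor$ communities. Give each of these communities $k$ its own partner community $k'$. Take the following nodes:

- a pure node for every partner and every leftover community, with relative multiplicity $1$;
- $(e_k+e_{k'})/2$ for $k\in G_1\cup G_2$, with relative multiplicity $4$;
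- $(1-\delta)e_l+\delta e_{l'}$ for $l=1,2,3$, with relative multiplicity $16$;
- $b_k=(1-\delta)e_k+\delta(e_l+e_3)/2$ for $k\in G_l$, and $\pi=(1-t)e_1+te_2$, with a small relative multiplicity.

We compute the norm with the last multiplicity set to zero. The finitely many comparisons below are strict, so they persist when it is small and positive. The matrix $\Theta^{\mathsf T}\Theta$ is then block diagonal with bounded condition number, and the squared dual norm is $w\Theta^{\mathsf T}\Theta w^{\mathsf T}$.

While only pure nodes and nodes $b_k$ have been selected, each unused one has residual at least $1/\sqrt2$. This follows from (5), using the coordinate functional of its dominant community. All other nodes have norm at most $1/2$. For $\pi$, this holds because $|e_l|\le(1/4+\delta)/(1-\delta)<1/2$ for $l\le3$. So the pure nodes and the $b_k$ are selected first.

A functional vanishing on them has $w_k=-\delta(w_l+w_3)/(2-2\delta)$ for $k\in G_l$. Its squared dual norm is proportional to
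$$w_1^2+w_2^2+w_3^2+\Lambda\big[(w_1+w_3)^2+(w_2+w_3)^2\big],\qquad\Lambda=\frac{N\delta^2}{64(1-\delta)^4}.$$
Put $\sigma=(1+2\Lambda)/(2+6\Lambda)\ge1/3$ and $\lambda=1/(2+2\Lambda)$. Inverting this form shows that, up to a common factor, $\pi$ has squared residual $\sigma+\lambda(1-2t)^2$, while $e_1,e_2,e_3$ have squared residuals at most $\sigma+\lambda$.

In the quotient, every node other than $\pi$ is a combination of $e_1,e_2,e_3$ with $\ell_1$-norm at most $1-\delta$. Its squared residual is therefore at most $\sigma+\lambda-\delta/3$. So $\pi$ is selected next if $4\lambda t\le\delta/3$. Take
$$t=\min\{1/2,\ \delta(1+\Lambda)/6\}\ge c\min\{1,\delta+K\delta^3\}.\qquad∎$$

### 9.9 Proof of Corollary 1

With probability tending to one, every row of the example occurs in the sample. Also $\Theta^{\mathsf T}\Theta/n$ converges to its nonsingular mean, and $\varepsilon\to0$ in probability by (1). It suffices to consider deterministic sequences with these properties.

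The matrices $M$ converge to the matrix of the example. For SPOC, this holds because the point sets converge in Hausdorff distance and the minimum-volume ellipsoid is unique. For plain SPOC, it follows from the convergence of $\Theta^{\mathsf T}\Theta/n$.

Take any subsequence along which the membership vectors of the $K$ pivots are constant. By (3) and (4), $r_K$ stays bounded away from zero. Hence the limiting pivots are linearly independent, the distances to their spans converge, and each limiting pivot maximizes the limiting residual.

These pivots therefore form a noiseless run on the example, and the rows of $\hat\Theta$ converge to the output of that run. Theorem 4 applies to every such run. There are only finitely many possible sequences of pivots, so its conclusions hold for all sufficiently large $n$. ∎
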